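# Sharp Concentration with Multiple Priors and the Price of Adaptive Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finan and Pouzo estimate average outcomes in a sequential experiment by averaging the posteriors of $K$ prior sources. They prove a concentration rate of $1/(\sqrt t\,h^2)$ after $t$ instances with degree of exploration $h$. We replace their bound with one that holds uniformly over time and is sharp for every configuration of sources. Our upper and lower probability bounds differ by a factor that is bounded independently of the horizon, the exploration, and the biases and precisions of the sources. For fixed sources the rate is $1/\sqrt{th}$, which no estimator improves. We also determine the price of adaptive assignment. When the working model does not understate the noise, reacting to outcomes inflates the error by a factor of order at most $\log K$, and this order is attained.

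## 1 Introduction

A policymaker who runs an adaptive experiment rarely starts from nothing. She may have pilots, studies from other regions, and expert forecasts, without knowing which of them apply to her population. Finan and Pouzo (2021), henceforth FP, turn each source into a Gaussian prior and weight the resulting posteriors by how well they fit the new data.

How accurate is this estimator? The question is hardest when the sources are informative. The estimator can then be far more accurate than the sample mean, but it is a nonlinear function of data whose quantity depends on past outcomes. This paper gives a finite sample answer for every collection of sources.

**Setup.** We keep the model and estimator of FP. There are $K=L+1$ sources. The policy rule is arbitrary, except that its average probability of assigning a given treatment over the first $t$ instances is at least $h$, with probability at least $1-\omega$.

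**Performance Criteria.** We fix the sources and ask for the smallest radius that contains the estimation error with high probability under every such rule. The main concentration result of FP, their Proposition 3.1, gives a radius of order $1/(\sqrt t\,h^2)$ at instance $t$. Their Corollary 3.1 shows that it approaches the bound for the best source as the other sources become arbitrarily biased.

**Main Findings.** We define a radius $\Gamma^*(\varepsilon)$ by evaluating the estimator at two artificial samples of each size, and prove three things.

First, $\Gamma^*$ is the right radius for every configuration of sources (Proposition 3.1). The probability that the error exceeds $(1+e^{-\varepsilon})\Gamma^*(\varepsilon)$ at *any* instance from $t$ onward is at most
$$C\sqrt\varepsilon\,(\varepsilon+\log K)\,e^{-\varepsilon}+\omega .$$
Every radius below $\Gamma^*(\varepsilon)$ is exceeded, under some rule, with probability at least $e^{-\varepsilon}/(8\pi\varepsilon)$. The sources need not be unbiased or separated.

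Second, $\log K$ is the worst-case price of adaptive assignment (Proposition 3.2). It can be paid in the failure probability or, if the working model does not understate the noise, in the radius. In either form its order is optimal. The same example shows that the factor $\sqrt\varepsilon\log K$ above is optimal up to a constant.

Third, the radius has explicit consequences (Corollaries 3.1 and 3.2). For fixed sources its order is $1/\sqrt{th}$, so consistency requires $th\to\infty$ in place of $t^{1/4}h\to\infty$. For precise sources, the oracle property holds at the smallest separation at which any estimator could have it, including the leading constant.

**Contributions to the Literature.** The closest work after FP is Finan and Pouzo (2026), which announces oracle and robustness rates in an asymptotic regime where prior precisions grow with the sample size. Our bounds hold in finite samples, allow the biases and precisions to depend on $t$ in any way, and come with a lower bound for each configuration. Chakraborty and Maity (2026) study the cost of not knowing the sources' biases when sample sizes are fixed. We study the cost of data-dependent sample sizes.

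For the sample mean, the order $1/\sqrt{th}$ follows from known martingale methods; see Shin et al. (2019) and Howard et al. (2020). Those results do not describe an estimator that beats the sample mean. One could insert a confidence sequence (Howard et al., 2021) into the estimator, but this introduces an iterated logarithm of the sample size. That loss is unavoidable when the error is scaled by a data-dependent sample size (Kirichenko and Grünwald, 2020). We show that it is absent from our problem and that the number of sources takes its place.

The new step is deterministic. Lemmas B.1 and B.2 show that only two ranges of sample sizes matter, however the sources are arranged. The probabilistic tools are standard: exponential supermartingales, and peeling as in Garivier (2013). Other borrowed arguments are credited where they appear.

**Organization of the Paper.** Section 2 describes the model, Section 3 states and discusses the results, and Section 4 concludes. Proofs are in the Appendix.

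## 2 Setup

### 2.1 The Experiment

At instance $s=1,2,\dots$ the policymaker assigns a treatment $D_s\in\{0,\dots,M\}$, where $M\ge1$, and observes $Y_s(D_s)$. We fix one treatment $d$ and write $\theta:=E[Y_s(d)]$. Discrete covariates can be handled one cell at a time, as in FP.

**Assumption 1.** The vectors of potential outcomes are IID across instances. The vector at instance $s$ is independent of the pair formed by the past history and $D_s$.

**Assumption 2.** For some $\sigma>0$ and all $\lambda\in\mathbb R$, $E[e^{\lambda(Y_s(d)-\theta)}]\le e^{\sigma^2\lambda^2/2}$.

The data on treatment $d$ are summarized by
$$N_s:=\sum_{j\le s}1\{D_j=d\},\qquad S_s:=\sum_{j\le s}1\{D_j=d\}(Y_j(d)-\theta).$$

### 2.2 The Policy Rule

Let $\delta_s$ be the probability that $D_s=d$ given the past. Fix $t\in\mathbb N$, $h\in(0,1)$ and $\omega\in[0,1]$, and put $H:=th$ and $n_0:=\lceil H\rceil$. The only restriction on the rule is FP's exploration condition for treatment $d$:
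$$\mathbf P(\mathcal E)\ge1-\omega,\qquad \mathcal E:=\Big\{\sum_{s\le t}\delta_s\ge H\Big\}.\tag{2.1}$$
The experiment may continue up to a horizon $T\ge t$, which is an integer or $+\infty$. No exploration is required after $t$.

### 2.3 The Gaussian Learning Model

The policymaker treats outcomes as Gaussian with unit variance, which need not be correct. Source $o\in\{0,\dots,L\}$ is a Gaussian prior with mean $\theta+b_o$ and precision $\nu_o>0$. In FP's terminology, $|b_o|$ is its bias and $\nu_o$ its conviction.

When $(N_s,S_s)=(n,S)$, let $w_o:=\nu_o/(n+\nu_o)$. The error of the posterior mean of source $o$, and the posterior weight of that source, are
$$F_o(n,S):=\frac{S+\nu_ob_o}{n+\nu_o},\qquad \alpha_o(n,S)\propto\sqrt{w_o}\,\exp\Big\{-\frac{nw_o}{2}\Big(b_o-\frac Sn\Big)^2\Big\}.\tag{2.2}$$
The weights sum to one and equal $1/K$ when $n=0$. FP's estimator $\zeta^\alpha_s$ satisfies
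$$\zeta_s^\alpha-\theta=F(N_s,S_s),\qquad F:=\sum_o\alpha_oF_o .$$
We study
$$\mathrm{Err}:=\sup_{t\le s\le T}|\zeta^\alpha_s-\theta|.$$
Taking $T=t$ gives the quantity in FP. A larger $T$ covers every data-dependent choice of when to report the estimate.

## 3 Analytical Results

A large error can come from unusual outcomes or from an unusually small sample. We measure both on one scale. Let
$$\psi(n):=n\log\frac nH+(t-n)\log\frac{t-n}{t-H}\quad\text{for }0\le n<H,$$
with $0\log0=0$, and let $\psi(n):=0$ for $n\ge H$. Define
$$I(n,S):=\frac{S^2}{2\sigma^2n}+\psi(n),$$
with $I(0,0):=\psi(0)$ and $I(0,S):=\infty$ for $S\ne0$.

**Definition 1 (Concentration radius).** For $\varepsilon\ge1$,
$$\Gamma^*(\varepsilon):=\sup\{|F(n,S)|:\ n\text{ an integer in }[0,T],\ I(n,S)\le\varepsilon\}.$$

The function $F$ is strictly increasing in $S$. For each $n$ with $\psi(n)\le\varepsilon$ it therefore suffices to evaluate (2.2) at $S=\pm\sigma\sqrt{2n(\varepsilon-\psi(n))}$. The radius is positive and finite. Like FP's bound, it depends on the unknown biases, so it measures accuracy and is not a confidence interval.

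From now on $\varepsilon\ge1$ and $x:=\sigma\sqrt{2\varepsilon}$. The letter $C$ denotes constants that depend only on $\sigma$.

### 3.1 Concentration Bounds on the Posterior Mean

Our main result says that $\Gamma^*$ is the worst-case radius for each configuration of sources.

**Proposition 3.1.** *Take any sources, any $(t,h,T)$ and any $\varepsilon\ge1$. Let*
$$\Lambda:=\min\Big\{\log K,\ \log\Big(1+\frac1{H\,\Gamma^*(\varepsilon)^2}\Big)\Big\}.$$

1. *Under every policy rule satisfying (2.1),*
$$\mathbf P\big(\mathrm{Err}>(1+e^{-\varepsilon})\Gamma^*(\varepsilon)\big)\le C\sqrt\varepsilon\,(\varepsilon+\Lambda)\,e^{-\varepsilon}+\omega .$$
2. *Let $Y_s(d)\sim N(\theta,\sigma^2)$ and $0\le v<\Gamma^*(\varepsilon)$. There are a non-random instance $s\in[t,T]$ and a rule that ignores outcomes and satisfies (2.1) with $\omega=0$, such that*
$$\mathbf P\big(|\zeta^\alpha_s-\theta|>v\big)\ge\frac{e^{-\varepsilon}}{8\pi\varepsilon}.$$

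*Proof.* See Appendix D. ∎

To see the difficulty, note that an adaptive rule can wait for a sample size at which the data are misleading. A union bound over scales of $n$ costs a factor $\log(T/H)$, which is infinite in an open-ended experiment. The proof shows that most scales are harmless. If the estimator is accurate at all sample sizes, then each source is either very close to the truth or distant enough to be discounted soon after $n_0$ observations. Between $n_0$ and $\min\{T,\Gamma^*(\varepsilon)^{-2}\}$, and away from both, the estimator barely responds to the data. Well beyond $\Gamma^*(\varepsilon)^{-2}$, the sample mean is itself accurate enough.

**Remark 3.1.** The second entry in $\Lambda$ is bounded unless $\Gamma^*$ is much smaller than $H^{-1/2}$. Thus the number of sources affects the failure probability only when they deliver a large gain over the sample mean. With this entry in place of $\Lambda$, the proof does not use the form of the prior. It then applies to the posterior mean under any non-degenerate prior with finite mean and finite $\Gamma^*$. △

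### 3.2 The Price of Adaptive Assignment

If the number of observations is fixed in advance and is at least $H$, the error exceeds $\Gamma^*(\varepsilon)$ with probability at most $2e^{-\varepsilon}$, whatever $K$ is. The next result determines how much worse an adaptive rule can be.

**Proposition 3.2.**

1. *Suppose $\sigma\le1$. There is a constant $C_\varepsilon$, depending only on $(\sigma,\varepsilon)$, such that for all sources, all $(t,h,T)$ and every rule satisfying (2.1),*
$$\mathbf P\big(\mathrm{Err}>C_\varepsilon\log(K+1)\,\Gamma^*(\varepsilon)\big)\le C\varepsilon^{3/2}e^{-\varepsilon}+\omega .$$
2. *Let $\sigma=1$ and $Y_s(d)\sim N(\theta,1)$. There is an absolute constant $c>0$ such that, for every sufficiently large even $K$, one can choose $K$ sources, $t=T$ and $h$ with the following property. For all $1\le\varepsilon\le\frac1{20}\log K$ and $1\le\kappa\le\log K$, some rule satisfying (2.1) with $\omega=0$ has*
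$$\mathbf P\big(|\zeta_t^\alpha-\theta|>\kappa\,\Gamma^*(\varepsilon)\big)\ge c\min\Big\{1,\ \frac{\sqrt\varepsilon\,e^{-\varepsilon}\log K}{\kappa}\Big\}.$$

*Proof.* See Appendix E. ∎

Taking $\kappa=2$ shows that the bound in Proposition 3.1(1), capped at one, is attained up to a constant throughout this range of $\varepsilon$. Taking $\varepsilon$ fixed and $\kappa=e^{-\varepsilon}\log K$ gives failure probability at least $c$. Hence the factor $\log(K+1)$ in part (1) cannot be replaced by anything of smaller order.

The example uses confident sources centered at $\theta\pm1,\ \theta\pm\frac12,\dots,\theta\pm\frac2K$. The rule drops the treatment once its sample mean falls significantly below the average of these centers. The condition $\sigma\le1$ in part (1) covers both the correctly specified model and binary outcomes.

### 3.3 Rates, Robustness and the Oracle Property

We now give closed-form bounds. In this subsection $H>2\varepsilon$, and
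$$\underline n:=H-\sqrt{2H\varepsilon},\qquad r:=\sigma\sqrt{2\varepsilon/\underline n},\qquad \bar w_o:=\frac{\nu_o}{\underline n+\nu_o}.$$

**Corollary 3.1.** *Let*
$$\bar\Gamma:=r+\min\bigg\{\max_o\bar w_o|b_o|,\ \ \min_o\sqrt{\bar w_o(|b_o|+r)^2+\frac{\log(K^2/\bar w_o)}{\underline n}}\bigg\}.$$
*Then $\Gamma^*(\varepsilon)\le\bar\Gamma$. Moreover, $\mathbf P(\mathrm{Err}>\bar\Gamma)\le3e^{-\varepsilon}+\omega$ under every rule satisfying (2.1).*

*Proof.* See Appendix F. ∎

**Remark 3.2 (Properties of the rate).**

1. For fixed sources and $H/\varepsilon\to\infty$, we have $\bar\Gamma=(1+o(1))\sigma\sqrt{2\varepsilon/(th)}$. This improves FP's rate by the factor $h^{3/2}$.

2. No estimator has a better rate uniformly in $\theta$. Consider the rule that collects exactly $n_0$ Gaussian observations, and two values of $\theta$ that are $2v$ apart. By the Neyman–Pearson lemma, any estimator $\hat\theta$ satisfies
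$$\mathbf P(|\hat\theta-\theta|\ge v)\ge\bar\Phi(v\sqrt{n_0}/\sigma)\tag{3.1}$$
at one of them, where $\bar\Phi$ is the standard normal upper tail. So the leading constant in item 1 is also optimal as $\varepsilon\to\infty$.

3. The second entry in $\bar\Gamma$ needs only one good source. If $b_0=0$, $\nu_0=1$ and $\varepsilon$ is fixed, it gives $(1+o(1))\sqrt{\log(K^2H)/H}$ as $H\to\infty$, whatever the other sources are. This is exact for $L\ge1$. Give the other sources conviction $n_0^2$ and bias $b=c\sqrt{\log(L^2n_0)/n_0}$, with $0<c<1$. By (2.2), their combined odds against source $0$ at $(n_0,0)$ are at least $(L^2n_0)^{(1-c^2)/2}$. Hence $F(n_0,0)=(1-o(1))b$. A diffuse source therefore does not restore the rate $H^{-1/2}$ uniformly. Yang (2005) found this kind of failure for Bayesian model averaging. △

The last result quantifies the oracle property. Let $\Omega^*(\varepsilon)$ be the radius of Definition 1 when source $0$ is used alone.

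**Corollary 3.2.** *Let $L\ge1$, $y_0:=|b_0|\sqrt{\nu_0}+x$ and $y_1:=\min_{o\ne0}|b_o|\sqrt{\underline n\,\bar w_o}-x$. If $y_1\ge\max\{1,y_0\}$, then*
$$|\Gamma^*(\varepsilon)-\Omega^*(\varepsilon)|\le2L\,y_1\,e^{-(y_1^2-y_0^2)/2}\sqrt{1/\underline n+1/\nu_0}.$$

*Proof.* See Appendix F. ∎

**Remark 3.3 (The separation threshold is $2r$).** Suppose $b_0=0$ and all sources have conviction $\nu$. Let $\nu/H\to\infty$, $\varepsilon/H\to0$ and $\log(K\nu/H)=o(\varepsilon)$. Then
$$\frac{x\sqrt{n_0}}{n_0+\nu}\le\Omega^*\le\frac{x}{2\sqrt\nu}=o(r).$$
Fix $c\in(0,1)$. If every other bias is at least $(2+c)r$, then eventually $y_1\ge(1+c/2)x$. Corollary 3.2 gives $|\Gamma^*/\Omega^*-1|=O(L\nu H^{-1}e^{-c\sigma^2\varepsilon})\to0$.

Suppose instead that two sources are $(2-c)r$ apart and either may be the unbiased one. By (3.1), at one of the two centers any estimator errs by at least $(1-c/2)r$ with probability at least $e^{-(1-c/2)^2\varepsilon(1+o(1))}$. So no method of aggregation has the oracle property below the threshold. △

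## 4 Conclusions

The worst-case accuracy of the multi-prior posterior mean is governed by one computable radius. It yields the optimal dependence on exploration, an exact worst-case cost of invalid sources, and the optimal separation for the oracle property. The cost of adaptive assignment is logarithmic in the number of sources and is bounded independently of the length of the experiment.

Two refinements remain. For a given configuration, the probabilities in Proposition 3.1 match only up to a factor polynomial in $\varepsilon$ and logarithmic in $K$. We also have not determined the worst-case inflation of the radius when $\sigma>1$.

# Appendix

## A Notation and Some Definitions

Let $\pi_o:=N(b_o,1/\nu_o)$ and $\Pi:=K^{-1}\sum_o\pi_o$. Put
$$Z(n,S):=\int e^{uS-nu^2/2}\,\Pi(du),\qquad V(n):=\int u^2e^{-nu^2/2}\,\Pi(du),\qquad Z_0:=Z(n_0,0)\le1.$$
Let $E_{n,S}$ denote expectation over $u$ under the measure $e^{uS-nu^2/2}\Pi(du)/Z(n,S)$. Completing the square in each component gives
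$$F(n,S)=E_{n,S}[u]=\partial_S\log Z(n,S),\qquad\partial_SF(n,S)=\mathrm{Var}_{n,S}(u)>0.\tag{A.1}$$

The function $\psi$ is the Chernoff exponent of the lower binomial tail:
$$\psi(n)=\sup_{\gamma\ge0}\{-\gamma n-t\log(1-h+he^{-\gamma})\}.\tag{A.2}$$
The expression in braces is at least $\gamma(H-n)-H\gamma^2/2$. Hence $\psi(n)\ge(H-n)^2/(2H)$ for $n\le H$, and
$$I(n,S)\le\varepsilon\ \Longrightarrow\ n\ge H-\sqrt{2H\varepsilon}\ \text{ and }\ |S|\le x\sqrt n.\tag{A.3}$$

Finally, write
$$a:=\Gamma^*(\varepsilon),\qquad q:=\min\{T,a^{-2}\},\qquad R(n):=\min\Big\{\frac n{n_0},\ \max\Big(\frac nq,\frac qn\Big)\Big\}\quad(n\ge n_0).$$
Thus $\log R(n)$ is the distance from $\log n$ to $\{\log n_0,\log q\}$. Definition 1 implies
$$|F(n,S)|\le a\quad\text{for all integers }n\in[n_0,T]\text{ and all }|S|\le\sigma\sqrt n.\tag{A.4}$$

## B Non-stochastic Bounds

Let $j\in[n_0,T]$ be an integer and $X:=\sigma\sqrt j$. Integrating (A.1) in $S$ and using (A.4) gives $E_{j,0}[e^{\pm Xu}]\le e^{aX}$, so $E_{j,0}[\cosh(Xu)]\le e^{aX}$. The inequality $e^{|v|}\le2\cosh v$ and Jensen's inequality yield
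$$E_{j,0}|u|\le a+\frac{\log2}{\sigma\sqrt j}.\tag{B.1}$$
If also $j\le q$, then $aX\le\sigma$. From $\cosh v\ge1+v^2/2$ we get
$$E_{j,0}[u^2]\le\frac{2(e^{aX}-1)}{X^2}\le\frac{C_0a}{\sqrt j},\qquad C_0:=\frac{2e^\sigma}\sigma.\tag{B.2}$$

**Lemma B.1.** *For every integer $j\in[n_0,q]$:*

1. *$Z(j,S)\ge Z_0\,e^{-C_0-a|S|}$ for all $S$.*
2. *$\sqrt j\,V(j)\le CaZ_0\min\{1,K^2R(j)^{-1/2}\}$.*

*Proof.* (1) By Jensen's inequality and (B.2), for $n_0\le i<j$,
$$\frac{Z(i+1,0)}{Z(i,0)}=E_{i,0}[e^{-u^2/2}]\ge e^{-C_0a/(2\sqrt i)}.$$
Multiplying these bounds gives $Z(j,0)\ge Z_0e^{-C_0a\sqrt j}\ge Z_0e^{-C_0}$. Jensen's inequality also gives $Z(j,S)/Z(j,0)\ge e^{SF(j,0)}\ge e^{-a|S|}$.

(2) Since $Z(j,0)\le Z_0$, (B.2) gives the first bound:
$$V(j)\le C_0aZ_0/\sqrt j.\tag{B.3}$$
For the second, define $V_o$ as $V$ with $\pi_o$ in place of $\Pi$, and let $\tau_o^2:=b_o^2+1/\nu_o$. Call source $o$ *near* if $\tau_o^2\le1/n_0$, and *far* otherwise.

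*Step 1: near sources.* Let $i:=\lfloor\min\{q,\tau_o^{-2}\}\rfloor$. Then $i\in[n_0,q]$, $i\tau_o^2\le1$ and $i\ge\frac12\min\{q,\tau_o^{-2}\}$. Apply Jensen's inequality under the probability measure $u^2\pi_o(du)/\tau_o^2$. As $\int u^4\,d\pi_o\le3\tau_o^4$,
$$V_o(i)\ge\tau_o^2e^{-3i\tau_o^2/2}\ge e^{-3/2}\tau_o^2.$$
Since $V_o\le KV$, (B.3) implies $\tau_o^2\le CKaZ_0\max\{q^{-1/2},\tau_o\}$. So either $\tau_o^2\le CKaZ_0/\sqrt q$ or $\tau_o^2\le(CKaZ_0)^2$. Because $a\le q^{-1/2}$ and $Z_0\le1$, both cases give
$$V_o(j)\le\tau_o^2\le CK^2aZ_0/\sqrt q.\tag{B.4}$$

*Step 2: far sources.* We claim that
$$V_o(j)\le3(n_0/j)V_o(n_0).\tag{B.5}$$
Drop the index $o$ from $b_o$ and $\nu_o$. Let $w:=\nu/(j+\nu)$ and $w':=\nu/(n_0+\nu)$, so that $w\le w'$ and $jw\ge n_0w'$. A Gaussian integral gives
$$V_o(j)=\sqrt w\,e^{-jwb^2/2}\,(w^2b^2+w/\nu),$$
and therefore
$$\frac{V_o(j)}{V_o(n_0)}\le\frac w{w'}\,e^{-(jw-n_0w')b^2/2}.$$
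If $\nu\le2n_0$, the right side is at most $w/w'\le3n_0/j$. If $\nu>2n_0$, then $w'>2/3$, and $b^2>1/(2n_0)$ because the source is far. The right side is then at most
$$\tfrac32e^{1/4}\,w\,e^{-jw/(4n_0)}\le6e^{-3/4}\,n_0/j\le3n_0/j,$$
where we used $we^{-cw}\le1/(ec)$. This proves (B.5).

*Step 3.* Average (B.4) and (B.5) over the sources, and apply (B.3) at $n_0$:
$$\sqrt j\,V(j)\le CK^2aZ_0\sqrt{j/q}+3C_0aZ_0\sqrt{n_0/j}\le CK^2aZ_0R(j)^{-1/2}.\qquad∎$$

**Lemma B.2.** *Let $n\in[2n_0,T]$ be an integer and $z\in\mathbb R$.*

1. *$|F(n,z\sqrt n)|\le a+(2/\sigma+4|z|)/\sqrt n$. If $n>q$, this is at most $a(1+Ce^{2z^2}R(n)^{-1/2})$.*
2. *If $n\le q$, then $|F(n,z\sqrt n)|\le a(1+CK^2e^{2z^2}R(n)^{-1/2})$.*

*Proof.* Let $S:=z\sqrt n$ and $j:=\lfloor n/2\rfloor$. Then $j\ge n_0$ and $n/3\le j\le n/2$.

(1) Put $m:=S/(n-j)$. The measure defining $E_{n,S}$ is obtained from the one defining $E_{j,0}$ by reweighting with $e^{-(n-j)(u-m)^2/2}$. This weight is a decreasing function of $|u-m|$, so it has non-positive covariance with $|u-m|$. Hence $E_{n,S}|u-m|\le E_{j,0}|u-m|$, and
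$$|F(n,S)|\le|m|+E_{j,0}|u-m|\le2|m|+E_{j,0}|u|.$$
The first claim follows from $|m|\le2|z|/\sqrt n$ and (B.1). If $q<n\le T$, then $q=a^{-2}$, so $R(n)\le na^2$. This gives the second claim.

(2) For $|S'|\le|S|$ we have $uS'-nu^2/2\le z^2-nu^2/4\le z^2-ju^2/2$. Also $a|S'|\le|z|$ and $R(j)\ge R(n)/3$. By (A.1) and Lemma B.1,
$$\partial_SF(n,S')\le\frac{e^{z^2}V(j)}{Z(n,S')}\le\frac{CK^2a\,e^{z^2+|z|}}{\sqrt{nR(n)}}.$$
Integrate from $0$ to $S$, and use $|F(n,0)|\le a$ and $|z|e^{z^2+|z|}\le Ce^{2z^2}$. ∎

## C Concentration Inequalities

We use Ville's inequality: a nonnegative supermartingale that starts at one ever reaches $e^y$ with probability at most $e^{-y}$. By Assumptions 1 and 2, $\exp(\lambda S_s-\sigma^2\lambda^2N_s/2)$ is such a process. For $p,v>0$, the choices $\lambda=\pm v/(\sigma^2p)$ and $\lambda=\pm v/\sigma^2$ give, respectively,
$$\mathbf P(\exists s:\ N_s\le p,\ |S_s|\ge v)\le2e^{-v^2/(2\sigma^2p)},\tag{C.1}$$
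$$\mathbf P(\exists s:\ N_s\ge p,\ |S_s|\ge vN_s)\le2e^{-pv^2/(2\sigma^2)}.\tag{C.2}$$
Write $\mathbf P_{\mathcal E}(B):=\mathbf P(B\cap\mathcal E)$.

**Lemma C.1.** *For all $\lambda,y\in\mathbb R$ and $p\ge0$,*
$$\mathbf P_{\mathcal E}\big(\exists s\ge t:\ N_s\le p,\ \lambda S_s-\sigma^2\lambda^2N_s/2\ge y\big)\le e^{-y-\psi(p)}.$$
*In particular, $\mathbf P_{\mathcal E}(N_t\le p)\le e^{-\psi(p)}$.*

*Proof.* For $\gamma\ge0$, the process
$$\frac{\exp(\lambda S_s-\sigma^2\lambda^2N_s/2-\gamma N_{s\wedge t})}{\prod_{j\le s\wedge t}(1-\delta_j+\delta_je^{-\gamma})}$$
is a supermartingale starting at one. To see this, integrate first over the outcome and then over the assignment. On $\mathcal E$ and for $s\ge t$, the arithmetic–geometric mean inequality bounds the denominator by $(1-h+he^{-\gamma})^t$. On the stated event, the logarithm of the process therefore reaches $y-\gamma p-t\log(1-h+he^{-\gamma})$. Apply Ville's inequality and optimize over $\gamma$ using (A.2). ∎

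**Lemma C.2.** *For $0<p_1\le p_2$ and $0\le y\le\varepsilon$,*
$$\mathbf P_{\mathcal E}\big(\exists s\ge t:\ N_s\in[p_1,p_2],\ S_s^2\ge2\sigma^2yN_s\big)\le6\Big(1+\sqrt\varepsilon\log\frac{p_2}{p_1}\Big)e^{-y-\psi(p_2)}.$$

*Proof.* Let $v_i:=p_2e^{-2i/\sqrt\varepsilon}$ for integers $0\le i\le\frac12\sqrt\varepsilon\log(p_2/p_1)$. For each $n\in[p_1,p_2]$, some $i$ has $\rho:=\sqrt{n/v_i}\in(e^{-1/\sqrt\varepsilon},1]$. If $S^2\ge2\sigma^2yn$, then one of $\lambda=\pm\sigma^{-1}\sqrt{2y/v_i}$ satisfies
$$\lambda S-\sigma^2\lambda^2n/2\ge y(2\rho-\rho^2)=y-y(1-\rho)^2\ge y-1.$$
Apply Lemma C.1 with $p=p_2$ to each of these values of $\lambda$, and sum. ∎

**Lemma C.3.** $\mathbf P_{\mathcal E}(\exists s\ge t:\ N_s<n_0,\ I(N_s,S_s)>\varepsilon)\le C\varepsilon^{3/2}e^{-\varepsilon}$.

*Proof.* Apply Lemma C.1 at the largest integer $p$ with $\psi(p)>\varepsilon$, if there is one. It shows that $\psi(N_s)>\varepsilon$ for some $s\ge t$ with $\mathbf P_{\mathcal E}$-probability at most $e^{-\varepsilon}$. Since $N_s=0$ implies $I(N_s,S_s)=\psi(0)$, it remains to consider $1\le N_s<H$ with $\psi(N_s)\le\varepsilon$.

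If $H\le8\varepsilon$, there are at most $8\varepsilon$ such values $n$. Apply Lemma C.2 to each, with $p_1=p_2=n$ and $y=\varepsilon-\psi(n)$.

If $H>8\varepsilon$, these values lie in $[H/2,H)$ by (A.3). For each integer $i\in[0,\varepsilon]$, consider those with $i\le\psi(n)<i+1$. If there are any, let $p_2$ be the largest. For these values, $I(n,S)>\varepsilon$ implies $S^2\ge2\sigma^2yn$ with $y=\max\{\varepsilon-i-1,0\}$. Lemma C.2 with $p_1=H/2$ bounds the probability by $6(1+\sqrt\varepsilon)e^{1-\varepsilon}$. Sum over $i$. ∎

## D Appendix for Section 3.1

**Proof of Proposition 3.1(1).** Let $j_0:=\lceil A(\varepsilon+\Lambda)\rceil$, where $A\ge1$ will be chosen large, depending only on $\sigma$. We work on $\mathcal E$, at a cost of $\omega$, and consider all $s\in[t,T]$ at once. Note that $N_s\le T$.

*Step 1: $N_s<n_0$.* By Lemma C.3, outside an event of probability at most $C\varepsilon^{3/2}e^{-\varepsilon}$, all such $s$ have $I(N_s,S_s)\le\varepsilon$. Then $|F(N_s,S_s)|\le a$ by Definition 1.

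*Step 2: $N_s\ge n_0$ and $\log R(N_s)<j_0$.* These values lie in $[n_0,n_0e^{j_0}]\cup[qe^{-j_0},qe^{j_0}]$. Apply Lemma C.2 to both intervals with $y=\varepsilon$. Outside an event of probability at most $C\sqrt\varepsilon\,j_0e^{-\varepsilon}$, all such $s$ have $I(N_s,S_s)\le\varepsilon$, and so $|F(N_s,S_s)|\le a$.

*Step 3: $N_s\ge n_0$ and $\log R(N_s)\ge j_0$.* For an integer $j\ge j_0$, the set $\{n\ge n_0:\ j\le\log R(n)<j+1\}$ is covered by three intervals of the form $[p,ep]$. By (C.1), the probability that $S_s^2\ge jN_s/8$ while $N_s$ is in one given such interval is at most $2e^{-j/(16e\sigma^2)}$. Sum over the intervals and over $j\ge j_0$, and take $A\ge16e\sigma^2$. Outside an event of probability at most $Ce^{-\varepsilon}$, every $s$ in this step satisfies
$$S_s^2/N_s\le\tfrac18\log R(N_s).\tag{D.1}$$

Here $N_s\ge2n_0$, so Lemma B.2 applies. If $\Lambda<\log K$, then $\log(q/n_0)\le\Lambda<j_0$. This forces $N_s>q$, so only part (1) of that lemma is needed. If $\Lambda=\log K$, then $K^2=e^{2\Lambda}$. In both cases (D.1) gives
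$$|F(N_s,S_s)|\le a\big(1+Ce^{2\Lambda}R(N_s)^{-1/4}\big)\le a\big(1+Ce^{2\Lambda-A(\varepsilon+\Lambda)/4}\big).$$
This is at most $a(1+e^{-\varepsilon})$ for large enough $A$, since $\varepsilon\ge1$.

Adding the probabilities from the three steps proves the claim. ∎

**Proof of Proposition 3.1(2).** Choose an integer $n\le T$ and $S^*$ with $I(n,S^*)\le\varepsilon$ and $|F(n,S^*)|>v$. We first construct a rule that ignores outcomes and an instance $s$ at which $N_s=n$ is likely enough.

If $n\ge H$, assign $d$ at the first $n$ instances and never again, and let $s:=\max\{t,n\}$. Then $\mathcal E$ holds surely and $N_s=n$.

If $n<H$, let $s:=t$. Assign $d$ with probability $h$ until $t-n$ instances have gone to other treatments, and with probability one afterwards. Again $\mathcal E$ holds surely. The count $N_t$ is distributed as $\max\{n,B\}$ with $B\sim\mathrm{Binomial}(t,h)$, so $\mathbf P(N_t=n)=\mathbf P(B\le n)$. For $n=0$ this equals $e^{-\psi(0)}\ge e^{-\varepsilon}$, which proves the claim. For $1\le n<th$, the theorem of Zubkov and Serov (2013) states that
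$$\mathbf P(B\le n)\ge\bar\Phi\big(\sqrt{2\psi(n)}\big).$$

Now let $n\ge1$. By (A.1), $|F(n,S)|>v$ either for all $S\ge|S^*|$ or for all $S\le-|S^*|$. Given $N_s=n$, we have $S_s\sim N(0,\sigma^2n)$. Put $u_1:=\sqrt{2\psi(n)}$ and $u_2:=\sqrt{2(\varepsilon-\psi(n))}$. The standard bound $\bar\Phi(u)\ge e^{-u^2/2}/(\sqrt{2\pi}(1+u))$ for $u\ge0$ gives
$$\mathbf P(|\zeta_s^\alpha-\theta|>v)\ge\bar\Phi(u_1)\bar\Phi(u_2)\ge\frac{e^{-\varepsilon}}{2\pi(1+\sqrt\varepsilon)^2}\ge\frac{e^{-\varepsilon}}{8\pi\varepsilon}.\qquad∎$$

## E Appendix for Section 3.2

**Proof of Proposition 3.2(1).** By Lemmas C.2 and C.3, (C.1) and (C.2), the following hold for all $s\ge t$, outside an event of probability at most $C\varepsilon^{3/2}e^{-\varepsilon}+\omega$:

- $I(N_s,S_s)\le\varepsilon$ if $N_s<2n_0$;
- $|S_s|\le xaN_s$ if $N_s\ge a^{-2}$;
- $|S_s|\le x\sqrt q$ if $N_s\le q$.

The error is thus at most $a$ when $N_s<2n_0$. By Lemma B.2(1), it is at most $(1+2/\sigma+4x)a$ when $N_s\ge2n_0$ and $N_s>q$. It remains to treat $2n_0\le N_s\le q$, and we may assume $q\ge2n_0$.

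*Step 1.* Write $\bar E:=E_{n_0,0}$ and $\varphi(u):=\min\{|u|,u^2\sqrt q\}$. Let $\mathcal J$ be the set of numbers $2^in_0\le q$ with $i=0,1,\dots$. Then
$$\varphi(u)e^{-n_0u^2/2}\le3\sum_{j\in\mathcal J}\sqrt j\,u^2e^{-ju^2/2}.$$
Indeed, if $n_0u^2>1$ the term $j=n_0$ suffices. Otherwise, use the largest $j\in\mathcal J$ with $j\le\min\{q,u^{-2}\}$. Integrating against $\Pi/Z_0$ and applying Lemma B.1(2) gives
$$\bar E[\varphi]\le Ca\sum_{i\ge0}\min\{1,K^22^{-i/2}\}\le Ca\log(K+1).\tag{E.1}$$

*Step 2.* Let $\ell_s(u):=e^{uS_s-(N_s-n_0)u^2/2}$, so that $F(N_s,S_s)=\bar E[u\ell_s]/\bar E[\ell_s]$. Lemma B.1(1) gives $\bar E[\ell_s]\ge e^{-C_0-x}$.

For $|u|\le q^{-1/2}$ we have $|\log\ell_s(u)|\le(x+1)|u|\sqrt q\le x+1$, and hence $|u||\ell_s-1|\le C_\varepsilon\varphi$. For larger $|u|$ we have $|u||\ell_s-1|\le\varphi(1+\ell_s)$. Since $|\bar E[u]|\le a$,
$$|F(N_s,S_s)|\le C_\varepsilon\big(a+\bar E[\varphi]+U_s\big),\qquad U_s:=\bar E[\varphi\ell_s].\tag{E.2}$$

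*Step 3.* Because $\sigma\le1$, $U_s$ is a positive supermartingale. Let $s_0$ be the first instance with $N_s=2n_0$; there is nothing left to prove if no such instance occurs. By (C.1), $|S_{s_0}|\le x\sqrt{2n_0}$ except with probability $2e^{-\varepsilon}$. In that case $\sup_u\ell_{s_0}(u)\le e^{x^2}$, so $U_{s_0}\le e^{x^2}\bar E[\varphi]$. By Ville's inequality started at $s_0$, $\sup_{s\ge s_0}U_s\le e^\varepsilon U_{s_0}$ except with probability $e^{-\varepsilon}$. Combine these bounds with (E.1) and (E.2). ∎

**Proof of Proposition 3.2(2).** All constants in this proof are absolute. Let $K=2k$, $t=T=\lfloor k^{3/2}\rfloor$ and $h=\sqrt k/t$, so that $H=\sqrt k$. The sources have $b_o=\pm1/j$ for $j=1,\dots,k$, and a common conviction $\nu$. Define
$$g(z):=\int_0^\infty\frac{\sinh(zu)}u\,e^{-u^2/2}\,du=\sqrt{\frac\pi2}\int_0^ze^{v^2/2}\,dv,\qquad\bar z:=\sqrt{\tfrac18\log k}.$$
The identity follows by differentiating in $z$. It shows that $g$ is increasing and that $g(z)\asymp e^{z^2/2}/z$ for $z\ge1$.

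*Step 1.* We claim that for large $k$, and then for large $\nu$,
$$\tfrac34g(z)\le kF(n,z\sqrt n)\le\tfrac54g(z)\quad\text{for all integers }n\in[H/2,t]\text{ and }z\in[1,\bar z].\tag{E.3}$$
Let $u_j:=\sqrt n/j$ and $f(u):=u\sinh(zu)e^{-u^2/2}$. As $\nu\to\infty$, $F(n,z\sqrt n)$ converges uniformly on this compact set to
$$\frac{n^{-1/2}\sum_{j\le k}f(u_j)}{\sum_{j\le k}\cosh(zu_j)e^{-u_j^2/2}}.$$

The numerator is a Riemann sum of $v\mapsto f(1/v)$ over $(0,k/\sqrt n]$, with mesh $n^{-1/2}$. The total variation of this function is at most
$$\int_0^\infty(1+zu+u^2)e^{zu-u^2/2}\,du\le Ce^{z^2}.$$
Its integral over that interval is $\int_{\sqrt n/k}^\infty f(u)u^{-2}\,du$. This differs from $g(z)$ by at most $e^{z^2}\sqrt n/k$, because $f(u)/u^2\le ze^{zu-u^2/2}\le e^{z^2}$. So the numerator is $g(z)+O(e^{z^2}k^{-1/4})=g(z)+O(k^{-1/8})$.

For the denominator, note that
$$|\cosh(zu)e^{-u^2/2}-1|\le e^{z^2/2}\min\{1,u^2\}.$$
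For $u\le1$ this follows from $1\le\cosh(zu)\le e^{z^2u^2/2}\le1+u^2e^{z^2/2}$. For $u>1$ it follows from $0\le\cosh(zu)e^{-u^2/2}\le e^{z^2/2}$. Since $\sum_j\min\{1,u_j^2\}\le2\sqrt n$, the denominator is $k(1+O(k^{-1/8}))$. This proves (E.3).

*Step 2.* Here $x=\sqrt{2\varepsilon}\in[1,\bar z]$, and $H\ge8\varepsilon$ for large $k$. The function $F$ is odd and increasing in $S$. So (A.3) and (E.3) give $\Gamma^*(\varepsilon)\le5g(x)/(4k)$.

Define $y>x$ by $g(y)=2\kappa g(x)$. We have $g(y)\le CK^{1/20}\log K$, whereas $g(\bar z)\ge ck^{1/16}/\sqrt{\log k}$. Hence $y\le\bar z$ for large $k$.

Consider the rule that assigns $d$ until the first $n\ge H$ with $S_n\le-y\sqrt n$, and never afterwards. It satisfies (2.1) with $\omega=0$. If such an $n\le t$ occurs, then (E.3) gives
$$|\zeta_t^\alpha-\theta|\ge\frac{3g(y)}{4k}=\frac{3\kappa g(x)}{2k}>\kappa\,\Gamma^*(\varepsilon).$$

*Step 3.* It remains to bound the crossing probability from below. Its order is classical (compare Darling and Erdős, 1956), and we give a second moment proof.

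Let $n_1:=\lceil H\rceil$ and $n_{i+1}:=\lceil n_ie^{2/y^2}\rceil$. Since $n_i\ge y^2$, we have $n_{i+1}\le n_ie^{3/y^2}$. So at least $cy^2\log k$ of these points are at most $t$. For those points, put
$$G_i:=-n_i^{-1/2}\sum_{s\le n_i}(Y_s(d)-\theta),\qquad W:=\sum_i1\{G_i\ge y\}.$$
A crossing occurs whenever $W>0$, and
$$E[W]\ge c\,ye^{-y^2/2}\log k\ge\frac{c\log k}{g(y)}\ge\frac{c\sqrt\varepsilon\,e^{-\varepsilon}\log K}\kappa.$$

The correlation of $G_i$ and $G_{i+l}$ is some $\rho\in(0,e^{-l/y^2}]$. Let $p_{i,l}:=\mathbf P(G_i\ge y,\ G_{i+l}\ge y)$.

For $l\le y^3$, we use the fact that $e^{v^2/2}\bar\Phi(v)$ is decreasing:
$$p_{i,l}\le\mathbf P(G_i+G_{i+l}\ge2y)\le\bar\Phi(y)\exp\Big(-\frac{y^2}2\cdot\frac{1-\rho}{1+\rho}\Big)\le\bar\Phi(y)\,e^{-\min\{l,y^2\}/5}.$$
The last step uses $(1-\rho)/(1+\rho)\ge\tanh(l/(2y^2))\ge0.4\min\{l/y^2,1\}$. These terms sum over $l\le y^3$ to at most $C\bar\Phi(y)$.

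For $l>y^3$, we have $\rho\le e^{-y}\le y^{-2}\le1/2$. The joint density at $(v,v')$ is at most $C\exp(-(v^2+v'^2)/(2(1+\rho)))$. Since $y^2/(1+\rho)\ge y^2-1$,
$$p_{i,l}\le C\,\bar\Phi\big(\sqrt{y^2-1}\big)^2\le C\,\bar\Phi(y)^2.$$

Thus $E[W^2]\le C(E[W]+E[W]^2)$. By the Cauchy–Schwarz inequality,
$$\mathbf P(W>0)\ge\frac{E[W]^2}{E[W^2]}\ge c\min\{1,E[W]\}.\qquad∎$$

## F Appendix for Section 3.3

Throughout, $m:=S/n$ and $\xi_o:=\sqrt{nw_o}\,(b_o-m)$. By (2.2),
$$F_o-m=\sqrt{w_o/n}\;\xi_o,\qquad\alpha_o\propto e^{-l_o/2},\qquad l_o:=\xi_o^2-\log w_o.$$

**Proof of Corollary 3.1.** We first show that $|F(n,S)|\le\bar\Gamma$ whenever $n\ge\underline n$ and $|m|\le r$. The first entry of the minimum follows from $F_o=(1-w_o)m+w_ob_o$ and $w_o\le\bar w_o$.

For the second entry we use an entropy argument for exponential weights; see Leung and Barron (2006) and the related bound on Bayes rules in Jiang and Zhang (2009). We have $l_o\le-2\log\alpha_o+\min_{o'}l_{o'}$, and the entropy of $\alpha$ is at most $\log K$. By Jensen's inequality,
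$$n(F-m)^2\le\sum_o\alpha_o\xi_o^2\le\sum_o\alpha_ol_o\le\min_ol_o+2\log K.$$
So for each $o$,
$$(F-m)^2\le w_o(|b_o|+r)^2+n^{-1}\log\big(K^2(1+n/\nu_o)\big).$$
Both terms decrease in $n$, which gives the second entry.

By (A.3), it follows that $\Gamma^*(\varepsilon)\le\bar\Gamma$. For the probability bound, Lemma C.1 gives $\mathbf P_{\mathcal E}(N_t\le\underline n)\le e^{-\varepsilon}$. By (C.2), the probability that $|S_s|>rN_s$ for some $s$ with $N_s\ge\underline n$ is at most $2e^{-\varepsilon}$. ∎

**Proof of Corollary 3.2.** Suppose $I(n,S)\le\varepsilon$. By (A.3), $n\ge\underline n$ and $\sqrt n|m|\le x$. The quantity $nw_o$ increases in $n$ and is at most $\nu_o$. Therefore $|\xi_0|\le y_0$, and $|\xi_o|\ge y_1\ge y_0$ for $o\ne0$. For such $o$,
$$|F_o-F_0|\le\frac{2|\xi_o|}{\sqrt n},\qquad\alpha_o\le\frac{\alpha_o}{\alpha_0}\le w_0^{-1/2}e^{-(\xi_o^2-y_0^2)/2}.$$
The function $ve^{-v^2/2}$ decreases on $[1,\infty)$, and $1/(nw_0)=1/n+1/\nu_0$. Hence
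$$|F-F_0|\le\sum_{o\ne0}\alpha_o|F_o-F_0|\le2L\,y_1e^{-(y_1^2-y_0^2)/2}\sqrt{1/\underline n+1/\nu_0}.$$
The radii $\Gamma^*(\varepsilon)$ and $\Omega^*(\varepsilon)$ are the suprema of $|F|$ and $|F_0|$ over the same set, so they differ by at most this amount. ∎
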